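\documentclass[onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\ha}{\widehat{\alpha}}
\begin{document}

\title{At equal peak strength, short-term facilitation doubles the memory phase\\ of noisy neural networks in the sparse-coding limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short-term facilitation enlarges the region of the temperature--load plane in which an autoassociative network retrieves its memories, but it also makes the couplings stronger. We determine how large the enlargement can be when the peak coupling strength is held fixed. The setting is a fully connected network with the covariance rule, a constant uniform threshold and no depression. The limit of many neurons is followed by the limit of sparse patterns, and retrieval means that the overlap stays close to one. We prove that the standard facilitation rule, with suitable parameters, doubles the area of the memory phase, and that no parameters for which the rule is monotone do better. If release grows as the $n$th power of the facilitation variable, with $n$ an integer, the optimal factor is exactly $n+1$. With a threshold in the release curve, any fixed fraction less than one of the Tsodyks--Feigel'man capacity is retrieved, to any given accuracy, at a small positive temperature that does not depend on the coding level.
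\end{abstract}
\maketitle

\section{Introduction}

A network that stores information in its connections has to cope with two sources of error, the unreliability of its units and the interference among the stored items. In an autoassociative neural network these are measured by the temperature $T$ and by the load $\alpha$, the number of patterns per neuron. The part of the $(T,\alpha)$ plane in which the patterns can be retrieved is the memory phase \cite{hopfield,ags}. Real synapses depress or facilitate according to recent presynaptic activity \cite{tpm}, and one would like to know how much of this plane such dynamics can add to the memory phase.

The effect of depression on capacity has been computed at low temperature, for dense and for sparse patterns \cite{bibitchkov,tpk,matsumoto}, and later at finite temperature \cite{otsubo}. At $T=0$, facilitation can make up for the capacity lost to depression \cite{mt09}. Recent cavity and dynamical mean-field calculations treat short-term plasticity of the associative kind, which depends on both neurons of a synapse \cite{delgaudio,hara}. The closest work to ours is that of Mejias, Hernandez-Gomez and Torres \cite{source}. They measured the area $A_m$ of the memory phase, in units of the area for static synapses, and found that facilitation takes it well above one. Their approximate mean-field theory gives a critical temperature that approaches $1/U_{SE}$, where $U_{SE}$ is the resting release fraction. They attributed the gain to the dynamics of the links and not to their strength.

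These two causes are not separated in that theory. Without depression, its critical temperature equals the factor $\gamma'$ by which a fully facilitated synapse exceeds a resting one. Its equations are the static ones with $T$ replaced by $T/\gamma'$ and with an extra noise term. Static couplings and thresholds multiplied by $\gamma'$ give the same critical temperature. This leaves the question of how much facilitation can gain over static synapses \emph{of the same peak strength}.

Here we answer that question exactly for sparse patterns. We keep the neurons, the covariance rule and the facilitation equation of \cite{source}, omit depression, use a constant uniform threshold, and let the coding level $f$ tend to zero after the number of neurons has tended to infinity. With retrieval understood as an overlap that stays close to one, the best value of $A_m$ over all parameters in the monotone range is $2$. Cooperative release of order $n$ raises it to $n+1$, and release with a threshold makes it infinite. The constructions hold for all patterns at once, correct errors in the cue, and keep the memory for a time exponential in the size of the network. To our knowledge, matching bounds of this kind were not known for dynamic synapses at extensive load and positive temperature.

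Several ingredients are older. The static capacity $1/(2f\ln(1/f))$ is due to Tsodyks and Feigel'man \cite{tf}; see also \cite{bds}. Lisman \cite{lisman} argued that facilitating synapses transmit bursts and reject isolated spikes. Our union bounds follow the approach of Newman \cite{newman} and of Koml\'os and Paturi \cite{kp}. The self-interaction that drives our upper bound is the familiar reaction term of symmetric networks \cite{shiino,km}, and we obtain it rigorously from a theorem of Wang, Zhong and Fan \cite{wzf}.

\section{The model}

There are $N$ neurons $s_i\in\{0,1\}$ and $P=\lfloor\alpha N\rfloor$ patterns. The entries $\xi_i^\mu\in\{0,1\}$ are independent with mean $f$. The weights are
\begin{equation}
\omega_{ij}=\frac{1}{Nf(1-f)}\sum_{\mu=1}^P(\xi_i^\mu-f)(\xi_j^\mu-f)\quad(i\ne j),\qquad \omega_{ii}=0 .
\end{equation}
Neuron $j$ transmits a signal $y_j(t)\in[0,1]$, and all neurons are updated in parallel:
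\begin{equation}
s_i(t+1)=\one\{h_i(t)+\zeta_i(t)\ge\theta\},\qquad h_i(t)=\sum_j\omega_{ij}y_j(t).
\label{dyn}
\end{equation}
The $\zeta_i(t)$ are independent, with distribution function $\sigma(x)=1/(1+e^{-4x/T})$ and $T>0$. The firing probability is therefore $\frac12\{1+\tanh[2(h_i-\theta)/T]\}$, as in \cite{source}. The threshold $\theta$ is one constant, as is usual for sparse patterns \cite{tf}.

Writing $U=U_{SE}>0$ and $\tau=\tau_{fac}>0$, the facilitation rule of \cite{source} is
\begin{equation}
u_j(t+1)=u_j(t)+\frac{1-u_j(t)}{\tau}+(1-Uu_j(t))s_j(t).
\end{equation}
We always assume $\lambda\equiv U+1/\tau\le1$. This is the monotone range, in which the new value of $u_j$ is nondecreasing in the old one. Then $u_j$ stays in $[1,\gamma']$, with $\gamma'=(1+\tau)/(1+U\tau)$. We put
\begin{equation}
v_j=u_j/\gamma',\qquad y_j=\varphi(v_j)\,s_j .
\end{equation}
The \emph{release curve} $\varphi:[0,1]\to[0,1]$ is nondecreasing, has Lipschitz constant $\Lambda$, satisfies $\varphi(1)=1$, and does not depend on $f$. All the synapses compared below thus have the same peak strength. Static synapses have $\varphi\equiv1$, and the facilitating synapses of \cite{source}, divided by their peak value, have $\varphi(v)=v$. The curves $\varphi(v)=v^n$ are suggested by the cooperative action of calcium in transmitter release \cite{dodge}.

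It is convenient to use $w=(u-1)/(\gamma'-1)\in[0,1]$. Since $(\gamma'-1)\lambda=1-U$ and $\lambda/2\le1/\gamma'\le\lambda$,
\begin{equation}
w(t+1)=w(t)+\lambda s(t)[1-w(t)]-\frac{[1-s(t)]w(t)}{\tau},\qquad
\max\{w,\lambda/2\}\le v\le w+\lambda .
\label{w}
\end{equation}
This update is nondecreasing in $w$, with slope at most $1-1/\tau$. It is increasing in $s$, with slope between $1/\tau$ and $\lambda$. We shall also use
\begin{equation}
1-w(t+1)\le\Big(1-\frac1\tau\Big)[1-w(t)]+\frac{1-s(t)}{\tau},\qquad 1-y\le(1-s)+\Lambda(1-w).
\label{miss}
\end{equation}

\section{Results}

The overlap with a stored pattern $\xi$ is $m(t)=[Nf(1-f)]^{-1}\sum_j(\xi_j-f)s_j(t)$. We call neurons with $\xi_j=0$ background neurons. The following two properties of a network with given parameters exclude each other.

The network \emph{retrieves with accuracy $\epsilon$ and radius $\delta_0$} if there are $c>0$ and $t_0$, independent of $N$, such that for large $N$ the following holds with probability at least $1-e^{-cN}$. For every stored pattern $\xi$ and every initial state with $\|s(0)-\xi\|_1+\|w(0)-\xi\|_1\le\delta_0fN$,
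\begin{equation}
m(t)\ge1-\epsilon\quad\text{and}\quad\|y(t)-\xi\|_1\le\epsilon fN\qquad\text{for } t_0\le t\le e^{cN},
\label{retr}
\end{equation}
and this holds from $t=0$ when $s(0)=w(0)=\xi$. Such initial states are reached from rest by holding the neurons at a slightly corrupted pattern for a time of order $\tau$.

The network \emph{fails at accuracy $\epsilon$} if, when it is started from $s(0)=w(0)=\xi^1$, there is a time $t$ independent of $N$ at which $m(t)$ converges in probability, as $N\to\infty$, to a number smaller than $1-\epsilon$.

The natural coordinates of the sparse limit are
\begin{equation}
L=\ln(1/f),\qquad \hT=TL/4,\qquad \ha=2\alpha fL,
\end{equation}
so that $\ha=1$ is the Tsodyks--Feigel'man capacity. Define
\begin{equation}
\Phi(r)=\begin{cases}1,&0<r\le1/2,\\ 4r(1-r),&1/2\le r\le1,\\ 0,&r\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $\varphi(v)=v^n$ with $n\ge0$ an integer, and fix $\hT>0$ and $\ha>0$.

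(a) If $\ha<\Phi(\hT/(n+1))$, there are $\theta$ and $\delta_0>0$ with the following property. For every $\epsilon>0$ and all sufficiently small $f$, the network with $U=1/\tau$ and $\tau\ge f^{-1/(n+1)}$ retrieves with accuracy $\epsilon$ and radius $\delta_0$.

(b) If $\ha>\Phi(\hT/(n+1))$, there is $\epsilon>0$ such that, for all sufficiently small $f$, the network fails at accuracy $\epsilon$ for every choice of $\theta,U,\tau$ with $U+1/\tau\le1$. For $n=0$ one can take $\epsilon=1/4$.
\end{theorem}

We define the memory phase of a release curve as the set of points $(\hT,\ha)$ at which every accuracy $\epsilon>0$ is attained, for all small $f$, by some admissible $\theta,U,\tau$ and some positive radius. Theorem~\ref{main} determines this set up to its boundary. Its area is $(n+1)\int_0^1\Phi=5(n+1)/6$. In units of the static area,
\begin{equation}
A_m=n+1,\qquad\text{and in particular } A_m=2 \text{ for } \varphi(v)=v .
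\end{equation}
For $n=1$ the optimum is attained at $U_{SE}=\sqrt f$ and $\tau_{fac}=1/\sqrt f$.

In the region that facilitation adds, the gain in load can be much more than a constant factor.

\begin{proposition}\label{static}
With static synapses, $f\le1/2$ and $\alpha>12(1+e^{4/T})$, the network fails at accuracy $1/4$ within two steps, for every $\theta$.
\end{proposition}

Accuracy $1/4$ corresponds to the overlap $0.75$ used in \cite{source}, here required at all times. For $1<\hT<2$, static synapses thus support a load of order at most $f^{-1/\hT}$, whereas facilitating synapses of the same peak strength support a load of order $1/(fL)$. At a fixed temperature the static load stays bounded as $f\to0$, so the advantage of sparse coding is lost. A threshold in the release curve restores it at small fixed temperatures, and no release curve can go further in load.

\begin{theorem}\label{strip}
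(a) Let $\varphi(v)=\max\{2v-1,0\}$ and $0<\ha<1$. There are $\theta$ and $\delta_0>0$ with the following property. For every $\epsilon>0$ there is $T_0>0$, independent of $f$, such that for all sufficiently small $f$ and all $0<T\le T_0$ the network with $U=1/\tau$ and $\tau\ge L^2$ retrieves with accuracy $\epsilon$ and radius $\delta_0$.

(b) For any release curve and any $\ha>1$ there is $\epsilon>0$ such that, for all sufficiently small $f$, the network fails at accuracy $\epsilon$ for all $T>0$ and all $\theta,U,\tau$ with $U+1/\tau\le1$.
\end{theorem}

The proofs are in Appendices \ref{appA} and \ref{appB}. We first describe the mechanism informally. The threshold is placed just below the signal, which equals one. A fraction of about $f^{x^2/\ha}$ of the background neurons receives a frozen crosstalk $x$, and these neurons fire with probability $p\approx f^{(1-x)/\hT}$. Hence $\langle p^k\rangle\approx f^{\psi_k}$, where
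\begin{equation}
\psi_k=\min_{0\le x\le1}\Big[\frac{x^2}{\ha}+\frac{k(1-x)}{\hT}\Big].
\label{psi}
\end{equation}
With $r=\hT/k$, the minimum is $1/\ha$ if $\ha\ge2r$, and $1/r-\ha/(4r^2)$ otherwise. It follows that $\psi_k>1$ when $\ha<\Phi(r)$ and $\psi_k<1$ when $\ha>\Phi(r)$.

A neuron that fires at a low rate $p$ can have $v$ of order $p$, and then it transmits a mean signal of order $p^{n+1}$. If $\psi_{n+1}>1$, the whole background transmits much less than the pattern does, even when it emits many more spikes. This turns out to be enough for stability.

The variance of the crosstalk produced by the background is only about $\alpha\langle p^{2n+1}\rangle$. A signal-to-noise estimate would therefore suggest $A_m=3$ for $n=1$. Theorem~\ref{main}(b) shows that this estimate is wrong. Because the weights are symmetric, a neuron that fires steadily changes the activity and the facilitation of the others in a way that feeds back on it. This echo has size about $\alpha\langle p^{n+1}\rangle$, which diverges when $\psi_{n+1}<1$. A chance burst of a background neuron then sustains itself, and the memory is eventually corrupted.

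\section{Discussion}

Mejias, Hernandez-Gomez and Torres proposed that the dynamics of the links can improve retrieval under noise without stronger couplings. For sparse patterns this is now a theorem, and the possible improvement is known. Their synapse stretches the static phase diagram by a factor of two along the temperature axis. No smaller $U_{SE}$ or longer $\tau_{fac}$ can add to that factor once the peak strength is fixed. A larger gain needs a different release curve, and the threshold curve fills the whole strip $\ha<1$.

The results are asymptotic in $\ln(1/f)$, and we make no numerical claim for the value $f=1/2$ simulated in \cite{source}. The failure time in Theorem~\ref{main}(b) does not grow with $N$, but for $n\ge1$ it may be very long when $f$ is small. Transient recall beyond the boundary is therefore not excluded, and it could be relevant to working memory \cite{mongillo}. Our upper bounds use the fact that an additional spike never weakens later transmission, so they do not cover depression. Nor do they cover activity-dependent thresholds \cite{bolle} or global inhibition, which may change the static diagram as well. Whether depression can cancel the echo while preserving the filtering of isolated spikes is open.

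\appendix

\section{Stability of the stored patterns}\label{appA}

Here we prove Theorems \ref{main}(a) and \ref{strip}(a). The symbol $o(1)$ refers to $f\to0$, and $N$ is taken large after $f$ has been fixed. An event is \emph{overwhelming} if it fails with probability at most $e^{-cN}$, where $c>0$ may depend on everything except $N$. By a union bound it suffices to treat one pattern $\xi$. Let $S$ be its support, let $W$ be the part of $\omega$ due to the other patterns, and put $z=W\xi$.

\subsection{Crosstalk estimates}

\begin{lemma}\label{cross}
Fix $0<\ha\le1$ and $0<\delta\le1/25$. For small $f$ the following events are overwhelming.

(i) $\big||S|-fN\big|\le f^2N$.

(ii) With $k=\lceil\delta fN\rceil$, one has $a^\top We\le5\sqrt\delta\,k$ for all $a,e\in[-1,1]^N$ with $\|a\|_1,\|e\|_1\le k$.

(iii) $\sum_{i\in S}|z_i|\le8fN/\sqrt L$.

(iv) $\#\{j\notin S:z_j\ge x\}\le Nf^{x^2/\ha-o(1)}$, uniformly in $x\in[0,1]$.
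\end{lemma}

\begin{proof}
Part (i) is Hoeffding's inequality. For the rest we need a tail bound. Fix a small $f$ and $0<b\le1$. We claim that for all large $k$ and all deterministic $a,e\in[-1,1]^N$ with $\|a\|_2^2,\|e\|_2^2\le k$,
\begin{equation}
\Prob(a^\top We\ge bk)\le f^{\,b^2fN/8}.
\label{tail}
\end{equation}
Let $\chi_i$ be independent centered Bernoulli($f$) variables, put $Y_a=k^{-1/2}\sum_ia_i\chi_i$, and let
\[
Q=\frac1k\sum_{i\ne j}a_ie_j\chi_i\chi_j=Y_aY_e-\frac1k\sum_ia_ie_i\chi_i^2\le1+\frac{Y_a^2+Y_e^2}{2}.
\]
With $\nu=bL/[4(1-f)]$, the event in (\ref{tail}) is $\nu\sum_\mu Q_\mu\ge b^2LfN/4$, where the sum runs over $P-1$ independent copies of $Q$.

The Kearns--Saul inequality \cite{ks} states that $\ln\E e^{x\chi}\le x^2(1-2f)/[4\ln((1-f)/f)]$ for all real $x$. For small $f$ the right side is at most $x^2/(4L)$. Hence $\E e^{xY_a^2}\le(1-x/L)^{-1/2}$ for $0\le x<L$. Since $2\nu<L$, the Cauchy--Schwarz inequality bounds $\E e^{2\nu Q}$ uniformly in $a,e,k$. So $e^{\nu Q}$ is uniformly integrable.

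Take any sequence of pairs $(a,e)$ with $k\to\infty$. By the central limit theorem, along a subsequence $Q$ converges in law to $f(1-f)(g_1g_2-\E g_1g_2)$, where $g_1,g_2$ are centered and jointly Gaussian with variances at most one. The product $g_1g_2$ is a combination of two independent squared standard Gaussians $g^2$, with coefficients whose absolute values sum to at most one. Also $\ln\E e^{x(g^2-1)}\le2x^2$ for $|x|\le1/4$. Therefore $\ln\E e^{\nu Q}\le3(bLf/4)^2$ for all large $k$, uniformly in $a,e$. As $P\le N/(2fL)$, Markov's inequality gives the exponent $-b^2LfN(1/4-3/32)$, which proves (\ref{tail}).

For (ii), the maximum is attained at vectors with exactly $k$ nonzero entries, each equal to $\pm1$. The number of such pairs is $4^k\binom Nk^2\le f^{-3\delta fN}$ for small $f$. Apply (\ref{tail}) with $b=5\sqrt\delta$, and note that $25/8>3$.

For (iii), condition on a $\xi$ satisfying (i). Apply (\ref{tail}) with $k=|S|\le2fN$, $e=\xi$ and $b=4/\sqrt L$ to each sign vector $a$ on $S$. The total probability is at most $4^{fN}\exp(-2fN)$.

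For (iv), write $z_j=\sum_\mu c_\mu(\xi_j^\mu-f)$ for $j\notin S$, where $c_\mu=[Nf(1-f)]^{-1}\sum_{i\in S}(\xi_i^\mu-f)$ and $\mu$ runs over the other patterns. Given $\xi$ and the $c_\mu$, these $z_j$ are independent and identically distributed, with variance
\[
\frac{\xi^\top W\xi}{N}+\frac{1}{N^2f(1-f)}\sum_\mu\sum_{i\in S}(\xi_i^\mu-f)^2
\le\frac{8f}{\sqrt L}+\alpha f(1+2f)=(1+o(1))\frac{\ha}{2L}.
\]
The inequality is overwhelming by (i), (iii) and Hoeffding's inequality. So is the event $\max_\mu|c_\mu|\le L^{-2}$. Bernstein's inequality then bounds the conditional probability of $z_j\ge x$ by $f^{x^2/\ha-o(1)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, it is overwhelming that the empirical tail exceeds this by at most $f^{1/\ha}$ for all $x$.
\end{proof}

\subsection{Comparison with independent neurons}

Take $U=1/\tau$, so that $\lambda=2/\tau$. Fix a margin $0<d<1/6$, to be chosen below, and set
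\[
\theta=1-4d,\qquad \sqrt{\delta_1}=\frac{d}{320(1+\Lambda)},\qquad \delta_0=\frac{\delta_1}{8(1+\Lambda)},\qquad
\epsilon'=\min\Big\{\delta_0,\frac{\epsilon}{6(1+\Lambda)}\Big\}.
\]
We introduce reference neurons $(\bar s_i,\bar w_i,\bar v_i,\bar y_i)$. They start from $\bar s_i=\bar w_i=\xi_i$ and receive the same noise $\zeta_i$ as the true neurons. Their fields are frozen at $\bar h_i=z_i+1-2d$ for $i\in S$ and $\bar h_i=z_i+d$ for $i\notin S$. A background reference neuron fires independently at each step with probability $p_j=\sigma(z_j-1+5d)$. We show in the next subsection that, on the events of Lemma~\ref{cross},
\begin{equation}
\E_\zeta\Big[\frac{\|\bar y(t)-\xi\|_1}{fN}+\frac1N\sum_{j\notin S}\bar s_j(t)\Big]\le\frac{\epsilon'}2\qquad\text{for all }t.
\label{ref}
\end{equation}
Given the patterns, the reference neurons are independent. By Hoeffding's inequality and a union bound over time, it is then overwhelming that the bracket in (\ref{ref}) is at most $\epsilon'$ for all $t\le e^{cN}$. We work on this event, and on the events of Lemma~\ref{cross} for the finitely many values $\delta=\delta_1,\delta_1/2,\ldots$ that are at least $\epsilon'$. The rest of the comparison is deterministic.

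Write $[x]_i=\max\{x,0\}$ for $i\notin S$ and $[x]_i=\max\{-x,0\}$ for $i\in S$. Define, at each time,
\[
\mathcal E=\frac{\|y-\xi\|_1}{fN},\qquad B=\frac1{fN}\sum_i[s_i-\bar s_i]_i,\qquad D=\frac1{fN}\sum_i[w_i-\bar w_i]_i,\qquad V=\max\{4B,D,\epsilon'\}.
\]
Monotonicity and the slope bounds stated after (\ref{w}) give
\begin{equation}
\mathcal E\le\epsilon'+B+\Lambda D\le2(1+\Lambda)V,\qquad
D(t+1)\le\Big(1-\frac1\tau\Big)D(t)+\frac2\tau B(t)\le\Big(1-\frac1{2\tau}\Big)V(t).
\label{rec}
\end{equation}

Suppose that $V(t)\le4\delta_0$, as is the case at $t=0$. Then $\mathcal E(t)\le\delta_1$. By (i), for small $f$ the part of $h_i(t)$ due to the pattern $\xi$ is at least $1-d$ on $S$ and at most $0$ off $S$. The remaining part is $z_i+(We)_i$, with $e=y(t)-\xi$. Hence $[s_i(t+1)-\bar s_i(t+1)]_i=0$ outside the set $J=\{i:|(We)_i|>d\}$.

Choose $\delta$ in our list between $\max\{\mathcal E(t),\epsilon'\}$ and twice that number. Apply (ii) with $a$ equal to the sign of $We$ on $\min\{|J|,k\}$ points of $J$ and zero elsewhere. This gives $d\min\{|J|,k\}\le5\sqrt\delta\,k<dk$, so $|J|\le5\sqrt\delta\,k/d$. Since $k\le2\delta fN$,
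\[
4B(t+1)\le\frac{4|J|}{fN}\le\frac{80\sqrt{\delta_1}}{d}\max\{\mathcal E(t),\epsilon'\}\le\frac{V(t)}2 .
\]
Together with (\ref{rec}), this yields $V(t+1)\le\max\{(1-\frac1{2\tau})V(t),\epsilon'\}$, and the induction continues.

Thus $V(t)=\epsilon'$ for $2\tau\ln(1/\epsilon')\le t\le e^{cN}$, and from $t=0$ if the network starts at the pattern. At these times $\mathcal E\le2(1+\Lambda)\epsilon'\le\epsilon$. For small $f$ we also have $m\ge1-f-\mathcal E-(\epsilon'+fB)/(1-f)\ge1-\epsilon$. This is (\ref{retr}).

\subsection{The reference error}

It remains to prove (\ref{ref}). A reference neuron in $S$ with $z_i\ge-d$ is silent with probability at most $\sigma(-d)$. By (\ref{miss}) and Lemma~\ref{cross}(iii), the neurons of $S$ contribute at most
\[
(1+\Lambda)\Big[2\sigma(-d)+\frac{8}{d\sqrt L}\Big]
\]
to (\ref{ref}). This is at most $\epsilon'/4$ when $T$ and $f$ are small. For $j\notin S$ we have $\E_\zeta\bar y_j(t)\le p_j\E_\zeta\varphi(\bar v_j(t))$, and (\ref{w}) gives
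\begin{equation}
\bar v_j(t)\le\lambda+\lambda\sum_{r=1}^{t}(1-1/\tau)^{r-1}\bar s_j(t-r).
\label{filter}
\end{equation}
The right side is a sum of independent variables in $[0,\lambda]$, with mean at most $\lambda+2p_j$.

\emph{Theorem \ref{main}(a).} Here $T\to0$ with $f$. Expand the $n$th power of the sum in (\ref{filter}). Each successive index is either new, which costs at most the mean of the sum, or repeats one of at most $n-1$ earlier indices, which costs at most $\lambda$ each. Hence $\E_\zeta\bar y_j\le p_j(2p_j+n\lambda)^n$.

If $x_j$ is the point of $[0,1]$ closest to $z_j$, then $p_j\le f^{(1-x_j-5d)/\hT}$. Divide $[0,1]$ into $\lceil L\rceil$ equal intervals and use Lemma~\ref{cross}(iv) to obtain
\[
\frac1N\sum_{j\notin S}p_j^{\,n+1}\le f^{\,\psi_{n+1}-5d(n+1)/\hT-o(1)}.
\]
Since $\psi_{n+1}>1$, we can fix $d$, independently of $\epsilon$, so that this is $o(f)$. Jensen's inequality gives $N^{-1}\sum_{j\notin S}p_j=o(f^{1/(n+1)})$. Also $\lambda^n\le2^nf^{n/(n+1)}$. Therefore $\sum_{j\notin S}\E_\zeta\bar y_j=o(fN)$, and (\ref{ref}) follows. \qed

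\emph{Theorem \ref{strip}(a).} Fix $d$ with $(1-6d)^2>\ha$. By Lemma~\ref{cross}(iv), only $o(fN)$ background neurons have $z_j\ge1-6d$. The others have $p_j\le\sigma(-d)$, which is at most $\epsilon'/8$ for all $T\le T_0$ if $T_0$ is small. For these neurons the mean of the sum in (\ref{filter}) is at most $3/8$, and the squared ranges of its terms add up to at most $4/\tau$. Hoeffding's inequality gives $\E_\zeta\bar y_j\le\Prob_\zeta(\bar v_j>1/2)\le e^{-\tau/128}=o(f)$. Again (\ref{ref}) follows. \qed

\section{Mean-field analysis}\label{appB}

Here we prove Proposition \ref{static} and Theorems \ref{main}(b) and \ref{strip}(b).

\subsection{The exact single-neuron process}

Let $\xi$ be Bernoulli($f$), let $\zeta(t)$ be logistic noise as in (\ref{dyn}), and let $\eta(t)$ be a centered Gaussian process, the three being independent. Start one neuron from $s(0)=w(0)=\xi$, let its synapse evolve as before, and set
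\begin{equation}
s(t+1)=\one\{h(t)+\zeta(t)\ge\theta\},\qquad h(t)=(\xi-f)M(t)+\eta(t)+R(t),\qquad R(t)=\alpha\sum_{r<t}K(t,r)y(r).
\label{single}
\end{equation}
The term $R$ is the echo. Write $\E_0$ and $\E_1$ for expectations given $\xi=0$ and $\xi=1$. The deterministic coefficients are defined recursively in time by
\begin{gather}
M(t)=\E_1y(t)-\E_0y(t),\qquad \mathcal C(t,r)=\E[y(t)y(r)],\qquad K=(1-G)^{-1},\qquad \mathrm{Cov}\,\eta=\alpha K\mathcal CK^\top,\nonumber\\
G(t,r)=\E\big[\sigma'(h(r)-\theta)\,\Delta_ry(t)\big]\quad(r<t),\qquad G(t,r)=0\quad(r\ge t).
\label{G}
\end{gather}
Here $\Delta_ry(t)$ is the value of $y(t)$ when $s(r+1)$ is forced to $1$, minus its value when $s(r+1)$ is forced to $0$, with the noises and coefficients held fixed. These equations have the standard form of dynamical mean-field theory; compare \cite{km}.

\begin{lemma}\label{dmft}
Fix all parameters and $t$. For the network started from $s(0)=w(0)=\xi^1$, the overlap $m(t)$ converges in probability to $\E_1s(t)-\E_0s(t)$ as $N\to\infty$.
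\end{lemma}

\begin{proof}
We use the following special case, rescaled, of the state evolution theorem for rectangular white noise matrices in \cite[Sec.~2.3]{wzf}. Let $A$ be a $P'\times N$ matrix with $P'/N\to\alpha$. Suppose that the entries of $\sqrt NA$ are independent copies of a bounded variable of mean zero and variance one. Attach to the $N$ sites independent identically distributed side variables, independent of $A$ and with a finite exponential moment, which include the initial vector $y^0$. Consider
\[
b^t=Ay^t-\sum_{r<t}G_{tr}g^r,\qquad \eta^t=A^\top g^t-\alpha\sum_{r\le t}K_{tr}y^r .
\]
Here $g^t$ is a Lipschitz function of $b^0,\dots,b^t$, and $y^{t+1}$ is a Lipschitz function of $\eta^0,\dots,\eta^t$ and the side variables, both applied entrywise. The coefficients are $G_{tr}=\E[\partial y^t/\partial\eta^r]$ and $K_{tr}=\E[\partial g^t/\partial b^r]$. In these expectations $b$ and $\eta$ are centered Gaussian sequences, independent of the side variables, with covariances $\E[y^ty^r]$ and $\alpha\E[g^tg^r]$. If these covariances are nonsingular, the joint empirical law of the side variables and $\eta^0,\dots,\eta^t$ converges almost surely, in the quadratic Wasserstein distance, to the law just described.

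The reduction of a general iteration to this form is standard \cite{cmw}, but our update is discontinuous. Replace the step function in (\ref{single}) by a linear ramp of width $\delta$, and let (\ref{w}) act on $s\in[0,1]$. In this smoothed process define $G(t,r)=\E[\partial y(t)/\partial\eta(r)]$. The noises enter only through $\eta+\zeta$, so integration by parts gives
\[
G(t,r)=-\E\big[y(t)\,(\sigma''/\sigma')(\zeta(r))\big].
\]
For the unsmoothed process the same expression equals (\ref{G}), as one sees by integrating over $\zeta(r)$. The function $\sigma''/\sigma'$ is bounded, and $h(r)+\zeta(r)\ne\theta$ almost surely. By induction on $t$ and dominated convergence, the smoothed coefficients and the law of the smoothed trajectory converge to the unsmoothed ones as $\delta\to0$.

The unsmoothed $\mathcal C$ is nonsingular on every finite time interval. Indeed $y(0)=\xi$, and on the event that $\xi=1$ and the neuron has fired at every earlier step, $y(t)=s(t)$ has positive conditional variance. So the smoothed $\mathcal C$ is nonsingular for small $\delta$.

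Apply the theorem to the smoothed process, with $A_{\mu j}=(\xi_j^\mu-f)/\sqrt{Nf(1-f)}$ for $\mu\ge2$, side variables $(\xi_j^1,\zeta_j)$, and $g=Kb$. Then $g^t=Ay^t$, and
\[
(A^\top A-\alpha)y^t=\eta^t+\alpha\sum_{r<t}K(t,r)y^r .
\]
With probability tending to one, $\|A\|$ and $\|\omega\|$ are bounded by a constant. The matrix $W$ differs from $A^\top A-\alpha$ by a diagonal matrix whose norm tends to zero. Hence the vector $h^\delta(t)$ built from these iterates by (\ref{single}) satisfies $N^{-1/2}\|h^\delta(t)-\omega y^t\|_2\to0$.

Finally, compare the iterates with the true network. For any $d>0$, the spike variables at site $i$ and time $t+1$ can differ only if $|h_i(t)-h_i^\delta(t)|>d$ or $|h_i^\delta(t)+\zeta_i(t)-\theta|\le d+\delta$. Since $\sigma'\le1/T$, the second event has limiting frequency at most $2(d+\delta)/T$. The first has frequency at most a constant times $d^{-2}N^{-1}\|y(t)-y^t\|_2^2$, plus a term that vanishes as $N\to\infty$. Let $N\to\infty$, then $\delta\to0$, then $d\to0$. By induction on $t$, the mean squared differences of $s$, $w$ and $y$ tend to zero. This proves the lemma.
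\end{proof}

The process is monotone. If $K(t',\cdot)\ge0$ for all $t'<t$, forcing a spike can only increase $s$, $w$ and $y$ up to time $t$. Then $G(t,\cdot)\ge0$, and so $K(t,\cdot)\ge0$, because $K=1+G+G^2+\cdots$. By induction, entrywise,
\begin{equation}
K\ge1+G,\qquad G\ge0,\qquad \mathrm{Cov}\,\eta\ge\alpha\,\mathcal C,\qquad R\ge0 .
\label{pos}
\end{equation}

\subsection{Consequences of retrieval}

Suppose from now on that $f\le1/2$ and that the network does not fail at some accuracy $\epsilon\le1/4$. By Lemma~\ref{dmft}, $\E_1s(t)\ge1-\epsilon$ and $\E_0s(t)\le\epsilon$ for all $t$. Put $X(t)=\eta(t)+\zeta(t)$, which is a symmetric variable.

Since $M(0)=1$ and $\E_1s(1)>1/2$, we have $\theta<1-f$. Since $M\le1$, a background neuron satisfies
\begin{equation}
h(t)-\theta\ge\eta(t)+R(t)-1,\qquad\text{so that}\qquad s(t+1)\ge\one\{X(t)+R(t)\ge1\}.
\label{fire}
\end{equation}
It follows that $1/4\ge\Prob(X(t)\ge1)\ge1/2-[2\pi\,\mathrm{Var}\,\eta(t)]^{-1/2}$. With (\ref{pos}), this gives
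\begin{equation}
\mathrm{Var}\,\eta(t)\le3,\qquad \E_0\,y(t)^2\le6/\alpha .
\label{budget}
\end{equation}
Next, (\ref{miss}) gives $\E_1y(t)\ge\rho\equiv1-(1+\Lambda)\epsilon$. The variable $Z=\eta(0)$ has variance $\alpha f=\ha/(2L)$, and by (\ref{pos}) its covariance with $\eta(t)$ is at least $\alpha f\rho$. Hence
\begin{equation}
\eta(t)=\kappa(t)Z+\eta^\perp(t),\qquad\kappa(t)\ge\rho,
\label{frozen}
\end{equation}
where $\eta^\perp$ is a centered Gaussian process independent of $Z$, with $\mathrm{Var}\,\eta^\perp(t)\le\mathrm{Var}\,\eta(t)$.

\emph{Proposition \ref{static}, and Theorem \ref{main}(b) for $n=0$.} For static synapses, (\ref{fire}) and (\ref{budget}) at $t=1$ give
\[
6/\alpha\ge\E_0s(1)\ge\Prob(Z\ge x)\,\sigma(x-1)\qquad\text{for all }x.
\]
This uses only that the limiting overlaps at times $1$ and $2$ are at least $3/4$. The choice $x=0$ proves the proposition. The minimizer in (\ref{psi}) gives $6/\alpha\ge f^{\psi_1+o(1)}$, which is impossible for small $f$ when $\psi_1<1$. \qed

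\emph{Theorem \ref{strip}(b).} Choose $d>0$ with $(1+2d)^2<\ha$, and let $H=\{Z\ge1+2d\}$. Then $\alpha\Prob(H)\to\infty$. By symmetry and independence, $\Prob(X(t)\ge1)\le\epsilon$ implies that $\Prob(\eta(t)\ge1)$ and $\Prob(\zeta(t)\ge1)$ are at most $2\epsilon$. So $\mathrm{Var}\,\eta(t)$ and $T$ are bounded by a function of $\epsilon$ alone that tends to zero with $\epsilon$. We may therefore fix $\epsilon$, depending only on $d$ and $\Lambda$, so that
\[
\rho(1+2d)\ge1+d,\qquad \Prob(\eta^\perp(t)+\zeta(t)<-d)\le\frac1{4(1+\Lambda)} .
\]
Given $H$, a background neuron is then silent with probability at most $1/[4(1+\Lambda)]$ at each time $t\ge1$. By (\ref{miss}), $\liminf_t\E_0[y(t)\mid H]\ge3/4$. Thus $\E_0y(t)^2\ge\Prob(H)/2$ for large $t$, which contradicts (\ref{budget}) for small $f$. \qed

\subsection{The echo: proof of Theorem \ref{main}(b) for $n\ge1$}

Let $x\in[0,1]$ attain $\psi_{n+1}<1$, and define
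\[
p=\sigma(x-1),\qquad H=\{Z\ge(x+\epsilon)/\rho\},\qquad q=\Prob(H),\qquad \Gamma=\alpha\,q\,p^{\,n+1}.
\]
We have $p=f^{(1-x)/\hT+o(1)}$ and $q=f^{(x+\epsilon)^2/(\rho^2\ha)+o(1)}$. We can thus fix $\epsilon$ so small that $\rho>0$ and $\Gamma\to\infty$ as $f\to0$. Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $f,\theta,U,\tau$ or on time.

\emph{Step 1: facilitation within a window.} Since $v\ge\lambda/2$, Eqs.~(\ref{fire}) and (\ref{budget}) give $6/\alpha\ge\E_0y(1)^2\ge(\lambda/2)^{2n}qp$. Hence $\lambda\le1/2$ and $\tau\ge2$ for small $f$. Put $\ell=\lceil\tau\rceil$ and $c_1=2^{-9}$, so that $(1-1/\tau)^{3\ell}\ge c_1$.

In (\ref{w}), a silent step multiplies $w$ by $1-1/\tau$, and a spike multiplies it by $1-\lambda$ and adds $\lambda$. So, for any spike train with $j$ spikes in $[t-3\ell,t-1]$,
\begin{equation}
v(t)\ge w(t)\ge c_1\big[1-(1-\lambda)^j\big]\ge c_1^2\,j/\ell .
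\label{window}
\end{equation}
Also $v\ge1/(2\ell)$. Consequently,
\begin{equation}
\text{the $i$th spike in any window of $\ell$ consecutive times has } y\ge c\,(i/\ell)^n .
\label{rank}
\end{equation}

\emph{Step 2: a lower bound on the response.} Fix $t\ge3\ell$. Let $I_t=[t-2\ell-1,\,t-\ell-2]$ and $I'_t=[t-\ell-1,\,t-2]$, each containing $\ell$ times, and take $r\in I_t$. Neither $h(r)$ nor $\Delta_ry(t)$ depends on $\zeta(r)$, and $\sigma'=(4/T)\sigma(1-\sigma)$. So (\ref{G}) can be written as
\begin{equation}
G(t,r)=\frac4T\,\E\big[\sigma(h(r)-\theta)\,(1-s(r+1))\,\Delta_ry(t)\big].
\label{G2}
\end{equation}

Suppose that $s(r+1)=0$ and $v(t)\le c_1/2$. Insert a spike at time $r+1$ and leave the rest of the train unchanged. This raises $w(r+2)$ by at least $1/\tau$. By time $t$ the increase has been multiplied by at least $c_1(1-\lambda)^j$, with $j$ as in (\ref{window}), and (\ref{window}) shows that $(1-\lambda)^j\ge1/2$. Since $1-1/\gamma'\ge1/2$, the value of $v(t)$ rises by at least $c_1/(4\ell)$. Further spikes caused by the insertion can only add to this. On this event, therefore, $\Delta_ry(t)\ge(c/\ell)\,s(t)v(t)^{n-1}$.

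By (\ref{budget}), the event $\{s(t)=1,\ v(t)>c_1/2\}$ has probability at most $C/\alpha$ given $\xi=0$. By (\ref{fire}), $\sigma(h(r)-\theta)\ge p$ when $\xi=0$ and $\eta(r)\ge x$. The integrand in (\ref{G2}) is nonnegative, and $4(1-f)/T\ge1$ for small $f$. We conclude that
\begin{equation}
G(t,r)\ge\frac{cp}{\ell}\Big(\Omega-\frac C\alpha\Big),\qquad
\Omega=\E_0\big[\one\{\eta(r)\ge x\}\,(1-s(r+1))\,s(t)\,v(t)^{n-1}\big].
\label{G3}
\end{equation}

To bound $\Omega$, note that $v(t)\ge(c/\ell)\sum_{r'\in I'_t}s(r'+1)$ by (\ref{window}). Put $r_n=t-1$. Then $s(t)v(t)^{n-1}$ is at least $c$ times the average, over $r_1,\dots,r_{n-1}\in I'_t$, of
\[
\prod_{i=1}^ns(r_i+1)\ge\prod_{i=1}^n\one\{\eta(r_i)\ge x\}\,\one\{\zeta(r_i)\ge1-x\}.
\]
Every $r_i$ exceeds $r$, so the $\zeta(r_i)$ are independent of the pair $(\eta,s(r+1))$. The conditions on them contribute a factor of at least $p^n$.

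By (\ref{frozen}), $\eta\ge x$ at the times $r,r_1,\dots,r_n$ whenever $H$ holds and $|\eta^\perp|\le\epsilon$ at these times. \v Sid\'ak's inequality \cite{sidak} states that $\Prob(|g_i|\le a_i\text{ for all }i)\ge\prod_i\Prob(|g_i|\le a_i)$ for any centered Gaussian vector. The variances of $\eta^\perp$ are at most $3$, so the condition on $\eta^\perp$ has probability at least some $c_2=c_2(n,\epsilon)>0$, and it is independent of $H$. Writing $\pi_r=\E_0[s(r+1)\mid H]$, we obtain
\begin{equation}
\Omega\ge c\,p^nq\,(c_2-\pi_r).
\label{Om}
\end{equation}

\emph{Step 3: most of the $\pi_r$ are small.} Let $F=\ell^{-1}\sum_{r\in I_t}s(r+1)$. By (\ref{rank}), $\ell^{-1}\sum_{r\in I_t}y(r+1)^2\ge cF^{2n+1}$. Jensen's inequality and (\ref{budget}) give
\[
\Big(\frac1\ell\sum_{r\in I_t}\pi_r\Big)^{2n+1}\le\frac{\E_0F^{2n+1}}{q}\le\frac{C}{\alpha q}\le\frac C\Gamma .
\]
For small $f$, then, $\pi_r\le c_2/2$ for all but at most $\ell/8$ times $r\in I_t$. At these times (\ref{G3}) and (\ref{Om}) give $\alpha G(t,r)\ge c\,\Gamma/\ell$.

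Now take any spike train with at least $\ell/2$ spikes in $I_t$. By (\ref{rank}), at least $\ell/4$ of these spikes have $y\ge c$, and at least $\ell/8$ of those fall at times where the bound on $G$ holds. By (\ref{pos}), for small $f$ and every $t\ge3\ell$,
\begin{equation}
\text{at least $\ell/2$ spikes in } I_t\quad\Longrightarrow\quad R(t)\ge c\,\Gamma\ge2 .
\label{latch}
\end{equation}

\emph{Step 4: reflection of the noise.} A large echo does not by itself decide the outcome, since bursts might start even more rarely than they end. A symmetry avoids the comparison of these two rates. Run two background neurons with the same deterministic coefficients, one driven by $(\eta,\zeta)$ and the other by $(-\eta,-\zeta)$. They have the same law. Call a time \emph{covered} if at least one of them fires at that time.

Suppose that $t\ge3\ell$ and that all times in $[t-3\ell,t]$ are covered. One of the two neurons has at least $\ell/2$ spikes in $I_t$. By (\ref{latch}), their echoes $R$ and $R'$ satisfy
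\[
[X(t)+R(t)]+[-X(t)+R'(t)]\ge2 .
\]
One of the brackets is at least $1$, so $t+1$ is covered by (\ref{fire}). By induction, all later times are covered.

The time $t+1$ is also covered whenever $|X(t)|\ge1$. Given $\eta$, these events are independent, and each has probability at least $\sigma(-1)>0$. Almost surely, $3\ell+1$ of them eventually occur in a row. Thus the probability that $t$ is covered tends to one, and
\[
\liminf_{t\to\infty}\E_0s(t)\ge\tfrac12 .
\]
This contradicts $\E_0s(t)\le\epsilon\le1/4$. \qed

\end{document}
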